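\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Curl-Free Image Matching Without Convexity:\\ A Rigidity Theorem in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In imaging, an optimal transport map is often computed by writing it as the gradient of a potential and reducing the mismatch between one image and a warped version of another. Brenier's theorem justifies this when the potential is convex, but convexity is not always enforced. We show that in the plane it need not be. Let two images of equal mass be bounded above and away from zero on bounded domains, the first of which is convex. Then every $C^1$ curl-free map from the first domain into the second, with small integrated mismatch, is close either to the optimal transport map or to the transport map of greatest cost. The sign of its divergence tells which. We assume no injectivity, no correspondence of boundaries, and no bound on the derivatives of the map.

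This follows from a rigidity theorem for the Monge-Amp\`ere operator. Consider a $C^2$ function with a given gradient bound on a planar convex body, whose Hessian determinant falls short of a positive constant by $E$ in $L^1$. It agrees with a convex or a concave function outside a set whose area is $O(E)$ in each interior region, and at most a negative power of $\log(1/E)$ overall. Examples show that a logarithmic rate is unavoidable in this generality. They also show that the conclusion fails in three dimensions, or when the map may leave the second domain.
\end{abstract}

\section{Introduction}

Many images record the density of a physical quantity, and two such images can be compared by asking how mass must move to turn one into the other. The linear optimal transport (LOT) transform represents an image by the least costly map from a fixed reference \cite{wang,kolouri}. The theory of this transform, including its linear separation properties \cite{aldroubi,moosmuller}, concerns the exact optimal map. In applications one has only a computed map, and must decide whether it is the right one.

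Cattell and Rohde \cite{cattell} proposed a particularly simple computation, called single potential optimal transport (SPOT). They write the map as $f=\nabla\phi$, expand $\phi$ in smooth basis functions, and minimize the squared difference between the reference $I_0$ and the warped image $D_f\,I_1\circ f$, where $D_f$ is the Jacobian determinant. The result is judged by its matching error, its curl and the mass it transports. However, Brenier's theorem \cite{brenier} requires $\phi$ to be convex, and the minimization imposes neither convexity nor a boundary condition. A small matching error also allows $D_f$ to change sign. The map may therefore fold, and the potential may pass from convex to concave many times.

Here we ask whether a small matching error nevertheless certifies the map. For planar images bounded above and away from zero, with a convex reference domain, we show that it does. The map must take its values in the bounded domain of $I_1$, and one sign must be checked. Convexity then appears by itself, outside a set of small area.

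Many numerical methods for the Monge-Amp\`ere equation build convexity into the discretization or the parametrization \cite{benamou,prins,nystrom}. A recent analysis of least-squares residuals for the Dirichlet problem shows that uniformly convex $C^3$ critical points are solutions, and exhibits a spurious critical point otherwise \cite{esteve}. Stability estimates for transport maps \cite{li,delalande} start from a map or plan that is already known to be optimal or nearly so.

The closest earlier work is a theorem of \v{S}ver\'ak \cite{sverak}, in the form given in \cite{lmp}: a planar $W^{2,2}$ function whose Hessian determinant is bounded below by a positive constant is locally convex or concave. Related results are due to Kirchheim \cite{kirchheim} and, for bounded Hessians in any dimension, to Guerra and Tione \cite{guerra}. These theorems concern exact inequalities. Passing to approximate ones by the usual compactness arguments requires control of the Hessian, which the matching error does not give. The difficulty is real. Lewicka and Pakzad \cite{lp} constructed $C^1$ functions, far from convex or concave, whose Hessian determinant equals one in the sense of distributions. To our knowledge, Theorem~\ref{thm:rigid} below is the first such rigidity estimate that uses only a gradient bound and an $L^1$ error.

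\subsection{Overview}
Section~\ref{sec:prelim} fixes notation and recalls the tools we need. Section~\ref{sec:prop} states the rigidity and optimality properties, and their consequence for single potential methods. Section~\ref{sec:ex} gives examples that mark their limits, and Section~\ref{sec:disc} discusses what remains open. The two properties are proved in the appendices.

\section{Definitions and preliminaries}\label{sec:prelim}

Throughout, $X\subset\RR^2$ is a convex body, that is, a compact convex set with nonempty interior. We write $X_h$ for the set of its points at distance at least $h$ from $\partial X$, and $|A|$ for the area of $A$. We have $|X\setminus X_h|\le Ch$. For small $h$, a homothety moving points by at most $Ch$ sends $X$ into $X_h$. Functions in $C^2(X)$ are restrictions of $C^2$ functions on $\RR^2$. The Hessian of $\phi$ is $H\phi$, so that $D_f=\det H\phi$ when $f=\nabla\phi$. Since $X$ is convex, every curl-free map on $X$ is a gradient.

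\subsection{Optimal Mass Transport}
Let $Y$ be a Borel subset of the disc of radius $R\ge1$ about the origin. The images $I_0$ and $I_1$ are Borel probability densities on $X$ and $Y$. We assume that, for some $\Lambda\ge1$,
\begin{equation}\label{eq:contrast}
\Lambda^{-1}\le I_0\le\Lambda\ \text{ on }X,\qquad \Lambda^{-1}\le I_1\le\Lambda\ \text{ on }Y .
\end{equation}
No continuity is required.

\begin{theorem}[Brenier's Theorem \cite{brenier}]
Among maps $f$ that push $I_0$ forward to $I_1$, the cost $\int_X|f(x)-x|^2I_0(x)\,dx$ has an almost everywhere unique minimizer $f_+$. It is the gradient of a convex function $\phi_+$.
\end{theorem}

Applying this to $I_1(-\,\cdot)$ shows that the cost also has a unique maximizer $f_-$, which is the gradient of a concave function. Both maps are curl-free and mass-preserving, so these two properties alone cannot distinguish them.

\subsection{The LOT Transform and the Matching Error}
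The LOT transform of $I_1$ is $\hat I_1=(f_+-x)\sqrt{I_0}$. If a map $f$ is used in place of $f_+$, the $L^2$ error in the transform is $\|f-f_+\|_{I_0}$, where $\|v\|_{I_0}^2=\int_X|v|^2I_0$. The \emph{matching error} of a $C^1$ map $f:X\to Y$ is
\[
\eps(f)=\int_X\big|D_f(x)\,I_1(f(x))-I_0(x)\big|\,dx .
\]
By the Cauchy-Schwarz inequality, it is controlled by the integral form of the SPOT objective.

\subsection{Contact Sets}
For $\phi\in C^2(X)$ and $f=\nabla\phi$, the lower contact set is
\[
\Gamma_+=\{x\in\inte X:\ \phi(z)\ge\phi(x)+f(x)\cdot(z-x)\text{ for all }z\in X\}.
\]
The upper contact set $\Gamma_-$ is defined by the reverse inequality. The function $\phi$ equals its convex envelope on $\Gamma_+$, and its concave envelope on $\Gamma_-$. Moreover $\pm H\phi\ge0$ on $\Gamma_\pm$.

Let $\phi^*(p)=\max_{x\in X}(p\cdot x-\phi(x))$. A point $x\in\Gamma_+$ with $f(x)=p$ is a subgradient of the convex function $\phi^*$ at $p$. Hence almost every $p$ has at most one preimage in $\Gamma_+$.

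The Monge-Amp\`ere measure of a convex function $u$ is $\mu_u(A)=|\partial u(A)|$. We use two classical facts about it \cite{figalli}. It is weakly continuous under locally uniform convergence. Also, by a theorem of Aleksandrov, if $\mu_u\ge c\,dx$ on an open convex subset of the plane, with $c>0$, then $u$ is strictly convex there.

Suppose that $|f|\le1$. Let $\psi$ be the supremum of the affine functions with slope of length at most $2$ that lie below $\phi$ on $X$. We call $\psi$ the \emph{restricted envelope}. It equals $\phi$ on $\Gamma_+$, and
\begin{equation}\label{eq:envelope}
\mu_\psi=\mathbf 1_{\Gamma_+}D_f\,dx\quad\text{on }\inte X .
\end{equation}
Indeed, the conjugate of $\psi$ equals $\phi^*$ for $|p|\le2$ and is infinite elsewhere. For almost every $|p|<2$, the only $x$ with $p\in\partial\psi(x)$ is therefore $\nabla\phi^*(p)$, the unique minimizer of $\phi(x)-p\cdot x$. This point is interior exactly when it lies in $\Gamma_+$ and $f(x)=p$. The area formula gives Eq.~\eqref{eq:envelope}.

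Finally, for smooth $u$ and $w\in C_c^\infty$, two integrations by parts give the very weak form of the Hessian determinant \cite{iwaniec,lp}:
\begin{equation}\label{eq:weak}
\int w\det Hu=-\frac12\int \nabla^\perp u\cdot Hw\,\nabla^\perp u,\qquad \nabla^\perp u=(-\partial_2u,\partial_1u).
\end{equation}
By mollification this also holds for convex $u$, with $\int w\,d\mu_u$ on the left.

\section{Properties of Curl-Free Matches}\label{sec:prop}

We present two properties. The first concerns potentials alone, and the second applies it to images.

\subsection{Rigidity}

\begin{theorem}[Rigidity without Hessian bounds]\label{thm:rigid}
Let $X\subset\RR^2$ be a convex body, let $0<\kappa\le1$, and let $\phi\in C^2(X)$ satisfy $|\nabla\phi|\le1$. Set
\[
E=\int_X\big(1-\kappa^{-2}\det H\phi\big)_+\,dx .
\]
\begin{enumerate}
\item[i)] There is a constant $C=C(X)$ such that, for every $0<\beta\le1$,
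\[
E\le\exp\big(-C(\kappa\beta)^{-200}\big)\quad\Longrightarrow\quad\min_\pm|X\setminus\Gamma_\pm|\le\beta .
\]
\item[ii)] For every $h>0$ there is a constant $C=C(X,\kappa,h)$ such that
\[
\min_\pm|X_h\setminus\Gamma_\pm|\le C\,E .
\]
\end{enumerate}
\end{theorem}

Part i) is proved in Appendices~\ref{app:strip} and~\ref{app:global}, and part ii) in Appendix~\ref{app:interior}.

The main step concerns the derivative of $\phi$ along a thin strip. An exponentially weighted identity shows that the level curves of this derivative can cut off very little area from the two ends of the strip. The transverse derivative is almost monotone along those curves, and this prevents most of them from running far along the strip. Together, these facts make $\phi$ nearly convex or nearly concave on every segment. Eq.~\eqref{eq:weak} then forces the same choice on all segments.

Some of these ideas have classical antecedents. The weighted identity plays the role that the partial Legendre transform plays for convex solutions. Level sets of the gradient are also central in the study of $\det H\phi=0$ \cite{hartman,kirchheim}.

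\subsection{Optimality}

\begin{theorem}[The matching error certifies the map]\label{thm:opt}
Let $X\subset\RR^2$ be a convex body, let $Y$ lie in the disc of radius $R$, and let $I_0,I_1$ be probability densities satisfying Eq.~\eqref{eq:contrast}. There is a constant $C=C(X,R)$ with the following property. Suppose that $0<\eta\le1$, that $\phi\in C^2(X)$, that $f=\nabla\phi$ maps $X$ into $Y$, and that
\[
\eps(f)\le\exp\big(-C(\Lambda/\eta)^{1000}\big).
\]
Then
\[
\|f-f_+\|_{I_0}\le\eta\qquad\text{or}\qquad\|f-f_-\|_{I_0}\le\eta .
\]
If $\dv f>0$ on at least half of the area of $X$, the first alternative holds.
\end{theorem}

The proof is given in Appendix~\ref{app:opt}. In terms of a rate, the distance to the nearer map is at most $C\Lambda\,(\log(1/\eps(f)))^{-1/1000}$ when $\eps(f)<1$. We have not tried to optimize the exponents. Note that $f$ is not assumed to be one-to-one or onto, or to send $\partial X$ to $\partial Y$.

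\subsection{Convergence of Single Potential Methods}

Fix $I_0$ and $I_1$ as in Theorem~\ref{thm:opt}. Let $f_n:X\to Y$ be curl-free $C^1$ maps with $\eps(f_n)\to0$, each with positive divergence on at least half of $X$. Then $(f_n-x)\sqrt{I_0}$ converges in $L^2$ to the LOT transform, however the maps were produced.

Suppose in addition that $Y$ is a convex body, $I_1$ is continuous and $\phi_+\in C^2(X)$. Then any family of potentials that is dense in $C^2(X)$ contains such a sequence. To find one, contract $f_+$ slightly toward an interior point of $Y$ and approximate its potential in $C^2$. In this setting, driving the residual to its infimum under the range and sign conditions recovers the transform, with no convexity constraint.

\section{Examples}\label{sec:ex}

\subsection{A Fold with Exponentially Small Error}\label{sec:fold}

Let $X$ be the square $\{(t,y):|y|\le\min(t,2-t)\}$. For small $r>0$ set
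\[
s=\frac{t-r}{r},\qquad a(t)=\tanh s,\qquad \nu=e^{-1/r},\qquad \phi(t,y)=b(t)+\tfrac12a(t)y^2,
\]
where $b''=3a/(a^2+\nu^2)$ and $b'(r)=0$. Then
\[
f=\big(b'+\tfrac12a'y^2,\ ay\big),\qquad D_f=\frac{3a^2}{a^2+\nu^2}-\frac{y^2}{r^2}\sech^2s .
\]
On $X$ we have $(y/r)^2\le(1+s)^2\le2\cosh^2s$. Thus $-2\le D_f\le3$. Also $D_f\ge1/2$ outside the band $a^2<5\nu^2$, whose area is at most $Cr^2\nu$. Since $|b''|\le C+C/(|s|+\nu)$, we have $|b'|\le C+Cr\log(2/(r\nu))\le C$. Hence $f$ is bounded independently of $r$.

The corner $T=X\cap\{t<r\}$ has area $r^2$. Outside the band, $H\phi$ is negative definite on $T$ and positive definite on $X\setminus T$. After dividing $\phi$ by a fixed constant, we obtain a fixed $\kappa$ for which
\[
E\le Ce^{-1/r},\qquad\min_\pm|X\setminus\Gamma_\pm|\ge r^2/2 .
\]
So the rate in Theorem~\ref{thm:rigid}~i) cannot be better than $(\log(1/E))^{-2}$, and part ii) does not extend to the boundary.

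The same fold gives a pair of images. Let $J=\max(D_f,1/2)$, $M=\int_XJ\in[1,6]$ and $I_0=J/M$. The map $f$ is invariant under $(s,y)\mapsto(-s,-y)$, which sends $T$ into $X\setminus T$. Therefore
\[
|f(X)|\le\int_{X\setminus T}|D_f|\le M-r^2/4 .
\]
Set $I_1=1/M$ on $f(X)$. Then $\eps(f)\le e^{-1/r}$ for small $r$, and a mass of at least $r^2/24$ remains to be assigned. Place it, again with density $1/M$, on a disc at distance one from $f(X)$, and let $Y$ be the union of $f(X)$ and this disc. Both $f_+$ and $f_-$ must send that much mass to the disc, so
\[
\min_\pm\|f-f_\pm\|_{I_0}\ge\frac r5\ge\frac1{5\log(1/\eps(f))} .
\]
Here $X$, $R$ and $\Lambda=12$ are fixed. The logarithmic rate in Theorem~\ref{thm:opt} is thus optimal up to its exponent.

Alternatively, let $Y$ be a large fixed square and spread the remaining mass uniformly over $Y\setminus f(X)$. The distance to $f_\pm$ is still at least $cr$, and now $\Lambda\le Cr^{-2}$. So even between two fixed squares, no bound of the form $C\Lambda^k\eps(f)^\alpha$ with $\alpha>0$ can hold.

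\subsection{A Small Bump}
The linear rate in Theorem~\ref{thm:rigid}~ii) is optimal. On the unit disc take $\kappa=1/2$ and $\phi=|x|^2/4+r^2w(x/r)$, where $w\in C_c^\infty(\RR^2)$ and $Hw(0)=-\mathrm{Id}$. For small $r$ we have $E\le Cr^2$, while $\min_\pm|X_{1/2}\setminus\Gamma_\pm|\ge cr^2$.

\subsection{Leaving the Frame}
The condition $f(X)\subset Y$ cannot be replaced by padding $I_1$ with zeros. Let both images be uniform on $[0,1]^2$, and let
\[
\phi=a(x_1)+b(x_1)x_2+\tfrac14x_2^2,\qquad f=\big(a'+b'x_2,\ b+\tfrac12x_2\big).
\]
Take $a'=2x_1$ for $x_1\le\frac12$ and $a'=2(x_1-\frac12-\nu)$ for $x_1\ge\frac12+\nu$, with $b=0$ on both parts. There the match is exact. In the layer between them make these smooth changes, in order:
\begin{enumerate}
\item Raise $a'$ above $1$, and then raise $b$ to $2$.
\item Lower $a'$ below $0$, and then lower $b$ to $0$.
\item Raise $a'$ to $0$.
\end{enumerate}
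Throughout the open layer $f$ lies outside the square, so the zero-padded matching error is $\nu$. Outside the layer the second component of $f$ is $x_2/2$. Hence $f$ stays away from both $f_+(x)=x$ and $f_-(x)=(1,1)-x$ as $\nu\to0$.

\subsection{Three Dimensions}
The map $f(x)=(-x_1/2,-x_2/2,4x_3)$ is curl-free and has positive divergence. It matches the uniform density on a centered cube exactly with the uniform density on a box. Yet $f_\pm(x)=\pm(x_1/2,x_2/2,4x_3)$, and both contact sets are empty. Neither theorem extends as stated to volumetric images.

\section{Discussion}\label{sec:disc}

It is useful to compare Theorem~\ref{thm:opt} with the case in which a boundary condition is imposed. Suppose that $X=Y$ is a square and that $f=\nabla\phi$ maps each side into itself. For $p\in\inte Y$, the minimum of $\phi(x)-p\cdot x$ cannot lie on the boundary. Hence $f(\Gamma_+)\supset\inte Y$, and the area formula gives $\int_{\Gamma_+}I_0\ge1-\eps(f)$. This is the classical Aleksandrov-Bakelman-Pucci argument. Without the boundary condition it does not produce even one contact point, and Theorem~\ref{thm:rigid} takes its place. The fold of Section~\ref{sec:fold} shows that omitting the condition can have an exponential price, so it is worth imposing when the parametrization allows.

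Our results have several limits. They concern the integrated error, so a sum over pixels must also resolve the potential. They do not say that gradient descent reaches a small error. The constants are far too large to give useful numerical tolerances. We also do not know whether Theorem~\ref{thm:opt} holds with a power rate when $\Lambda$ is fixed and $Y$ is a fixed convex body.

\subsection{Summary and Conclusions}
On a planar convex body, a potential with bounded gradient whose Hessian determinant nearly satisfies a positive lower bound in $L^1$ agrees with a convex or a concave function on most of its domain. For images bounded above and away from zero, this justifies the principle behind single potential methods. A curl-free map that stays in the frame, has mostly positive divergence, and matches the images well enough is close to the optimal transport map.

\appendix

\section{Proof of Monotonicity in Thin Strips}\label{app:strip}

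In Appendices~\ref{app:strip}--\ref{app:interior} we use the notation of Theorem~\ref{thm:rigid}. Constants depend only on $X$ unless stated otherwise. Put $\zeta=(1-D_f/\kappa^2)_+$, so that
\begin{equation}\label{eq:zeta}
D_f\ge\kappa^2(1-\zeta),\qquad (D_f)_-\le\kappa^2\zeta,\qquad\int_X\zeta=E .
\end{equation}

We may assume that $\phi$ is smooth. Indeed, approximate it in $C^2(X)$ by smooth $\phi_n$ with $|\nabla\phi_n|\le1$. Then $E_n\to E$. A point that lies in $\Gamma_\pm(\phi_n)$ for infinitely many $n$ lies in $\Gamma_\pm(\phi)$. Both estimates therefore pass to the limit by Fatou's lemma, after a change of the constant in i).

Let $0<\rho\le1$ and $\delta=\rho^3$, and assume that
\begin{equation}\label{eq:small}
E\cosh\frac{2\pi}{\kappa\delta}\le\delta\rho .
\end{equation}
In particular $E\le\rho$. Given a segment in $X_\delta$, choose orthonormal coordinates $(t,y)$ in which it is $\{0\}\times[0,\ell]$. Its \emph{strip} is $S=[-\delta,\delta]\times[0,\ell]\subset X$. The \emph{ends} of the strip are the sides $y=0$ and $y=\ell$. Set
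\[
g=\phi_y,\qquad\chi(t)=\cos^2\frac{\pi t}{2\delta},\qquad d\omega=\delta^{-1}\chi(t)\,dt\,dy .
\]
The $y$-marginal of $\omega$ is Lebesgue measure. The \emph{shadow} of a subset of $S$ is its projection to the $y$-axis. For $q\in[-1,1]$, a \emph{region} is a connected component of $S\setminus\{g=q\}$. A region is \emph{trapped} if it meets neither end.

\begin{lemma}\label{lem:trap}
For every $q\in[-1,1]$, the union $U$ of the trapped regions satisfies
\[
\int_U\chi\,dt\,dy\le E\cosh\frac{2\pi}{\kappa\delta}.
\]
In particular $\omega(U)\le\rho$.
\end{lemma}

\begin{proof}
Let $\lambda=\pi/\delta$ and $\Phi(v)=\cosh(\lambda(v-q)/\kappa)-1$. Differentiation gives
\[
\Phi''(g)D_f=\partial_y\big(\Phi'(g)\phi_{tt}\big)-\partial_t\big(\Phi'(g)\phi_{ty}\big).
\]
Since $\Phi(q)=\Phi'(q)=0$, the functions $\mathbf 1_U\Phi(g)$ and $\mathbf 1_U\Phi'(g)$ are Lipschitz on $S$. They vanish on both ends, and $\chi=\chi'=0$ at $t=\pm\delta$. We integrate by parts, using $\Phi'(g)\phi_{ty}=\partial_t\Phi(g)$ and $-\chi''\le\lambda^2\chi$:
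\[
\int_U\chi\,\Phi''(g)D_f=-\int_U\chi''\,\Phi(g)\le\lambda^2\int_U\chi\,\Phi(g).
\]
Now $\kappa^2\Phi''=\lambda^2(\Phi+1)$. By Eq.~\eqref{eq:zeta}, the left side is at least $\lambda^2\int_U\chi\,(\Phi(g)+1)(1-\zeta)$. Hence
\[
\int_U\chi\le\int_U\chi\,(\Phi(g)+1)\,\zeta .
\]
The claim follows from $|g-q|\le2$.
\end{proof}

Call a level $q$ \emph{good} if every component of $S\cap\{g=q\}$ has a shadow of length less than $2\rho$.

\begin{lemma}\label{lem:good}
The levels that are not good lie in a set of measure at most $C\rho$. At a good level, the shadows of two distinct regions cannot contain a common closed interval of length $2\rho$.
\end{lemma}

\begin{proof}
By Sard's theorem, applied to $g$ and to its restrictions to the sides of $S$, almost every level set is a finite union of disjoint smooth arcs and loops. Orient them by $(\phi_{yy},-\phi_{ty})/|\nabla g|$. The derivative of $\phi_t$ along them is then $D_f/|\nabla g|$. Let
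\[
N(q)=\int_{S\cap\{g=q\}}\frac{(D_f)_-}{|\nabla g|}\,d\mathcal H^1
\]
be the total negative variation of $\phi_t$ on the level set. The coarea formula gives $\int N\,dq\le E$. Thus $N(q)\le1$ outside a set of measure at most $\rho$.

At such a level, $\phi_t$ has total variation at most $4$ on any subarc, because $|\phi_t|\le1$. Along the subarc $d(\phi-qy)=\phi_t\,dt$, and
\[
\Big|\int\phi_t\,dt\Big|=\Big|[t\phi_t]-\int t\,d\phi_t\Big|\le6\delta .
\]
Also $|\phi(t,y)-\phi(0,y)|\le\delta$. A shadow of length at least $2\rho$ contains an interval $[j\rho,(j+1)\rho]$ with $j$ an integer, and then
\[
\big|\phi(0,(j+1)\rho)-\phi(0,j\rho)-q\rho\big|\le8\delta .
\]
This confines $q$ to at most $\ell/\rho$ intervals of length $16\delta/\rho$. Their total length is at most $16\ell\rho$.

For the second claim, consider the part of $S$ over a common interval of length $2\rho$. Each of the two regions contains a path crossing this rectangle from bottom to top. No connected subset of the level set does so. By the usual crossing property of a rectangle, some path joins its left and right sides while avoiding the level set. This path meets both of the other paths, so the two regions coincide.
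\end{proof}

\begin{lemma}\label{lem:mono}
There is a monotone function $m:[0,\ell]\to[-1,1]$ such that
\begin{equation}\label{eq:mono}
\int_S|g-m(y)|\,d\omega\le C\rho,\qquad\max_y\Big|\phi(0,y)-\phi(0,0)-\int_0^ym\Big|\le C\rho .
\end{equation}
\end{lemma}

\begin{proof}
If $\ell\le30\rho$, take $m=0$. Otherwise fix a good level $q$, and consider the regions that meet $\{2\rho\le y\le\ell-2\rho\}$. By Lemma~\ref{lem:good}, at most one of them, $U_0$, meets the end $y=0$. At most one, $U_1$, meets the end $y=\ell$.

If both exist and are distinct, let $y_q$ be the supremum of the shadow of $U_0$. Then $U_1\subset\{y\ge y_q-2\rho\}$. Let $s_q(y)$ be the value of $\mathbf 1_{g>q}$ on $U_0$ when $y\le y_q$, and its value on $U_1$ when $y>y_q$. In the other cases let $s_q$ be constant, equal to the value on whichever of these regions exists, or to $0$ if neither does.

Then $\mathbf 1_{g>q}=s_q(y)$ outside the trapped regions, three bands of height $2\rho$, and a null set. By Lemma~\ref{lem:trap},
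\[
\int_S|\mathbf 1_{g>q}-s_q(y)|\,d\omega\le7\rho .
\]
Here we use only good levels that are regular values of $g$, which discards a null set of levels.

Consider the functions $s_q$ that jump at distance more than $15\rho$ from both ends. They all jump in the same direction. Otherwise two of them would give $\int(s_q-s_{q'})_+\ge15\rho$ and $\int(s_{q'}-s_q)_+\ge15\rho$. But one of these integrals is at most $14\rho$, because the sets $\{g>q\}$ are nested. Replace every other $s_q$ by a constant, which increases its error to at most $22\rho$.

Choose good levels $q_1<\dots<q_n$ that divide $[-1,1]$ into intervals of length at most $C\rho$. With $q_0=-1$, put $m=-1+\sum_i(q_i-q_{i-1})s_{q_i}$. This function is monotone. The same sum with $\mathbf 1_{g>q_i}$ in place of $s_{q_i}$ is within $C\rho$ of $g$, which proves the first estimate. The second follows by integrating in $y$ and using $|\phi(t,y)-\phi(0,y)|\le\delta$.
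\end{proof}

\section{Proof of the Global Rigidity Property}\label{app:global}

We keep the assumption in Eq.~\eqref{eq:small}, and choose $\rho$ below. For a segment $\sigma$, measure the failure of convexity by
\[
d_+(\sigma)=\max_{x,z\in\sigma,\ 0\le s\le1}\big[\phi(sx+(1-s)z)-s\phi(x)-(1-s)\phi(z)\big].
\]
Define $d_-(\sigma)$ in the same way for $-\phi$. Both are Lipschitz functions of the endpoints of $\sigma$. Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:either}
\min\big(d_+(\sigma),d_-(\sigma)\big)\le C_1\rho\qquad\text{for every }\sigma\subset X_\delta .
\end{equation}
Call $\sigma$ \emph{$\theta$-flat} if both quantities are at most $\theta$. We first show that two very flat segments cannot cross.

\begin{lemma}\label{lem:cross}
Let $r\le1$, and let a closed disc of radius $r$ lie in $X_\delta$. If two of its diameters are $\theta$-flat and make an angle $\alpha$, then
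\[
\kappa^2r^3\sin^2\alpha\le C(\theta+\rho).
\]
\end{lemma}

\begin{proof}
Assume $\sin\alpha\ne0$. Let $o$ be the center and $e_1,e_2$ the unit directions of the diameters. Let $s_i$ be the slope of the affine function interpolating $\phi$ at the endpoints of the $i$th diameter. In the strip of that diameter, the primitive of $m-s_i$ is bounded by $C(\theta+\rho)$. Since $m-s_i$ changes sign at most once, its $L^1$ norm obeys a bound of the same form. Hence
\begin{equation}\label{eq:flat}
\int(\partial_{e_i}\phi-s_i)^2\,d\omega\le C(\theta+\rho).
\end{equation}

For $|z|\le\delta/2$ define
\[
u(a,b)=\phi(o+z+rae_1+rbe_2)-ras_1-rbs_2,\qquad w(a,b)=(1-|a|-|b|)_+ .
\]
The Hessian of $w$ is a measure, and it is positive semidefinite on the boundary of the support of $w$. Inside the support, $w_{ab}=0$, while $w_{bb}$ and $w_{aa}$ are $-2$ times length measure on $\{b=0\}$ and $\{a=0\}$, respectively. Applying Eq.~\eqref{eq:weak} to mollifications of $w$ gives
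\[
\int w\det Hu\le\int_{-1}^1u_a(a,0)^2\,da+\int_{-1}^1u_b(0,b)^2\,db .
\]

We have $\det Hu=r^4\sin^2\alpha\,D_f$ and $\int w=2/3$. So the left side is at least $\frac23\kappa^2r^4\sin^2\alpha-r^2E$. Now average over $z$ uniformly in its disc. The component of $z$ normal to $e_i$ has density at most $C\chi/\delta$, and the translated diameter leaves the strip for a length of at most $\delta/2$. By Eq.~\eqref{eq:flat}, the average of the right side is at most $Cr(\theta+\rho)$. Since $E\le\rho$, the lemma follows.
\end{proof}

\paragraph{One sign for all segments.}
Let $r>0$ be small. Set
\[
\theta=c_1\kappa^2r^3,\qquad\rho=c_2\kappa^2r^5\theta^2,
\]
where $c_1,c_2$ are small constants. In particular $C_1\rho\le\theta/2$ and $\delta\le\rho\le\theta\le r$.

Fix $o\in X_{2r}$ and consider the chords of $X_\delta$ through $o$. The body $X_\delta$ contains the disc of radius $r$ about $o$. Hence the endpoints of a chord, and therefore $d_+-d_-$, are $C/r$-Lipschitz functions of its angle in $\RR/\pi\mathbb Z$.

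Suppose that one chord has $d_+>\theta$ and another has $d_->\theta$. By Eq.~\eqref{eq:either}, $d_+-d_-$ exceeds $\theta/2$ on the first and is below $-\theta/2$ on the second. It vanishes somewhere on each of the two arcs of angles between them, at distance at least $c\theta r$ from both. The two resulting chords are $C_1\rho$-flat, and their angle satisfies $|\sin\alpha|\ge c\theta r$. Lemma~\ref{lem:cross} gives $\kappa^2r^5\theta^2\le C\rho$. This is false if $c_2$ is small.

Thus either $d_+\le\theta$ on all chords through $o$, or $d_-\le\theta$ on all of them. The two cannot hold together. If they did, Lemma~\ref{lem:cross} with perpendicular diameters would give $\kappa^2r^3\le C\theta$, which is false if $c_1$ is small. Each alternative defines a closed subset of the connected set $X_{2r}$, so one of them holds throughout. Replacing $\phi$ by $-\phi$ if necessary, we have $d_+\le\theta$ on every segment in $X_{2r}$.

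\paragraph{Comparison with the envelope.}
A homothety of $X$ into $X_{2r}$ now gives $d_+\le Cr$ on every segment in $X$. By Carath\'eodory's theorem, the convex envelope $\psi_0$ of $\phi$ satisfies $0\le\phi-\psi_0\le C_2r$. Since $\phi$ is $1$-Lipschitz, the subgradients of $\psi_0$ on $X_{C_2r}$ have length at most $2$. So $\psi_0$ equals the restricted envelope $\psi$ there. Since $\psi$ is $2$-Lipschitz, it follows that
\[
0\le\phi-\psi\le Cr\quad\text{on }X .
\]

Take a strip and its monotone function $m$. For each $t$, the function
\[
V(y)=\psi(t,y)-\phi(0,0)-\int_0^ym
\]
is bounded by $Cr$. Its derivative $\psi_y-m$ is bounded by $3$ and has total variation at most $6$. Integration by parts gives $\int(V')^2\,dy\le Cr$. Together with Eq.~\eqref{eq:mono}, this yields $\int_S|\phi_y-\psi_y|\,d\omega\le C\sqrt r$.

Integrate this bound over all chords of $X_\delta$ parallel to a coordinate axis. Every point of $X_{2\delta}$ receives total weight one, and the rest of $X$ has area at most $C\delta$. Using both axes, we obtain
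\begin{equation}\label{eq:grad}
\int_X|\nabla\phi-\nabla\psi|\le C\sqrt r .
\end{equation}

\paragraph{The contact set.}
Let $w$ be a smooth cutoff supported in $\inte X$, with $0\le w\le1$, $w=1$ on $X_h$ and $|Hw|\le Ch^{-2}$. Eqs.~\eqref{eq:envelope}, \eqref{eq:weak} and \eqref{eq:grad} give
\[
\int_{X\setminus\Gamma_+}wD_f=\int wD_f-\int w\,d\mu_\psi\le Ch^{-2}\sqrt r .
\]
By Eq.~\eqref{eq:zeta},
\[
|X\setminus\Gamma_+|\le Ch+E+C\kappa^{-2}h^{-2}\sqrt r .
\]
Choose $h=c_3\beta$ and then $r=c_4\kappa^4\beta^6$, with small constants. Since $E\le r$, the right side is at most $\beta$.

With these choices $\rho=c\kappa^{50}\beta^{66}$, so $\kappa\delta\ge c(\kappa\beta)^{198}$. Eq.~\eqref{eq:small} therefore holds whenever $E\le\exp(-C(\kappa\beta)^{-200})$ with $C$ large. This proves part i). \qed

\section{Proof of the Interior Rigidity Property}\label{app:interior}

Suppose that part ii) fails for some $X,\kappa,h$. Then there are smooth potentials $\phi_n$ with
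\[
\min_\pm|X_h\setminus\Gamma_\pm(\phi_n)|>nE_n .
\]
In particular $E_n\to0$. We use part i), change signs, add constants and pass to a subsequence. We may then assume that $|X\setminus\Gamma_+(\phi_n)|\to0$ and that $\phi_n$ converges uniformly to a $1$-Lipschitz function $u$.

The contact sets become dense, so the restricted envelopes also converge to $u$. Thus $u$ is convex, and Eq.~\eqref{eq:envelope} gives $\mu_u\ge\kappa^2dx$. By Aleksandrov's theorem, $u$ is strictly convex in $\inte X$.

Put $a=h/4$. For $x\in X_h$ and a unit vector $e$, let $s(x,e)=(u(x+ae)-u(x))/a$. Strict convexity and compactness provide $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:strict}
\frac{u(z)-u(x)}{|z-x|}\ge s\Big(x,\frac{z-x}{|z-x|}\Big)+4\gamma\qquad(x\in X_h,\ z\in\partial X).
\end{equation}
Fix a finite $\gamma/2$-dense set $\mathcal D$ of unit vectors. From now on $n$ is large, and we omit it from the notation. Call $x\in X_h$ \emph{steep} if $f(x)\cdot e>s(x,e)+2\gamma$ for some $e\in\mathcal D$.

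\paragraph{Steep points.}
Fix $\rho$ small in terms of $X$, $a$ and $\gamma$. Then Eq.~\eqref{eq:small} holds for large $n$. For each $e\in\mathcal D$, cover $X_h$ by the middle halves $\{|t|\le\delta/2\}$ of finitely many strips. Their axes are chords of $X_\delta$, and $y$ increases in the direction $e$. In each strip, use Lemma~\ref{lem:good} to choose at most $C/\gamma$ good regular levels that meet every subinterval of $[-1,1]$ of length $\gamma$.

Let $x=(t,y)$ be steep in the direction $e$ and lie in one of these middle halves. Write $s=s(x,e)$, and take a chosen level $q\in[s+\gamma,s+2\gamma]$. Then $g>q$ on the region $U$ containing $x$. We claim that $U$ is trapped.

If it is not, its shadow contains an interval $J$ equal to $[y-a,y]$ or $[y,y+a]$. Consider any other region with a point over $J$ at distance at least $2\rho$ from the endpoints of $J$. By Lemma~\ref{lem:good}, that region is trapped. So by Lemma~\ref{lem:trap}, $g>q$ over $J$ except on a set of $\omega$-measure at most $5\rho$. Therefore
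\[
\int_{[-\delta,\delta]\times J}g\,d\omega\ge(s+\gamma)a-10\rho .
\]
On the other hand, this integral is an average of increments of $\phi$ over $J$. By convexity, the increment of $u$ over $J$ on the line through $x$ is at most $sa$. The integral is thus at most $sa+3\delta+2\|\phi-u\|_\infty$. This is a contradiction for small $\rho$ and large $n$, which proves the claim.

The number of strips and levels is bounded independently of $n$, and $\chi\ge1/2$ on the middle halves. Lemma~\ref{lem:trap} now shows that the steep points have area at most $C'E$, with $C'$ independent of $n$.

\paragraph{The remaining points.}
Let $x\in X_h$ not be steep, and let $p=f(x)$. Then $p\cdot e\le s(x,e)+3\gamma$ for every unit vector $e$. Write $u_p(z)=u(z)-p\cdot z$ and $\phi_p(z)=\phi(z)-p\cdot z$. Eq.~\eqref{eq:strict} gives $u_p\ge u_p(x)+\gamma h$ on $\partial X$.

Fix a minimizer $x_p$ of $\phi_p$ on $X$, depending only on $p$. We may assume that $\|\phi-u\|_\infty\le\nu:=\gamma h/10$. Then $u_p(x_p)\le u_p(x)+2\nu$. By convexity of $u_p$, on the segment from $x$ to $x_p$ we have
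\[
\phi_p\le u_p(x)+3\nu<\min_{\partial X}\phi_p .
\]
In particular $x_p$ is interior, so $x_p\in\Gamma_+$.

For almost every $p$, the function $\phi_p$ has finitely many critical points in $X$, all nondegenerate. Suppose that such a $p$ has a preimage in $X_h$ that is not steep. Take a regular value $c$ of $\phi_p$ just below $\min_{\partial X}\phi_p$, and let $W$ be the component of $\{\phi_p\le c\}$ containing $x_p$. By the last inequality, $W$ contains all such preimages.

The set $W$ is a compact connected planar surface with boundary, so its Euler characteristic is at most one. By Morse theory \cite{milnor}, this characteristic equals the number of local extrema of $\phi_p$ in $W$ minus the number of saddles. Hence the local extrema other than $x_p$ are no more numerous than the saddles.

Let $A$ be the set of points of $X_h\setminus\Gamma_+$ that are not steep. We have shown that, for almost every $p$,
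\[
\#\{x\in A:f(x)=p,\ D_f(x)>0\}\le\#\{x\in X:f(x)=p,\ D_f(x)<0\}.
\]
Integration in $p$ gives $\int_A(D_f)_+\le\int_X(D_f)_-\le\kappa^2E$. By Eq.~\eqref{eq:zeta}, $|A|\le2E$.

Altogether $|X_h\setminus\Gamma_+|\le(C'+2)E$ for large $n$. This contradicts the choice of the sequence, and proves part ii). \qed

\section{Proof of the Optimality Property}\label{app:opt}

Here constants depend on $X$ and $R$. Eq.~\eqref{eq:contrast} and the condition $f(X)\subset Y$ give
\[
D_f\ge\Lambda^{-2}-\Lambda\,|D_f\,I_1\circ f-I_0| .
\]
So Theorem~\ref{thm:rigid} applies to $\phi/R$, with $\kappa=1/(\Lambda R)$ and $E\le\Lambda^3\eps(f)$. Take $\beta=c(\eta/\Lambda)^4$, where $c$ is small enough that $\beta<\min(1,|X|/2)$. Then $(\kappa\beta)^{-200}\le C(\Lambda/\eta)^{1000}$. With a suitable constant in the hypothesis, we obtain
\[
\eps(f)\le\beta,\qquad\min_\pm|X\setminus\Gamma_\pm|\le\beta .
\]

On $\Gamma_-$ we have $\dv f\le0$. The divergence condition therefore rules out $|X\setminus\Gamma_-|\le\beta$. We show that $|X\setminus\Gamma_+|\le\beta$ implies $\|f-f_+\|_{I_0}\le\eta$. The other case follows on replacing $\phi$ by $-\phi$ and $I_1$ by $I_1(-\,\cdot)$.

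\paragraph{The map nearly preserves mass.}
Let $\tau=2\Lambda\beta$. The nonnegative function $\mathbf 1_{\Gamma_+}D_f\,I_1\circ f$ differs from $I_0$ by at most $\tau$ in $L^1$. Almost every point has at most one preimage in $\Gamma_+$. By the area formula, $f$ pushes this function forward to $\mathbf 1_{f(\Gamma_+)}I_1$, which consequently has mass at least $1-\tau$. Hence the push-forward of $I_0$ by $f$ differs from $I_1$ by at most $2\tau$ in total variation norm.

\paragraph{The duality gap is small.}
Normalize the $R$-Lipschitz functions $\phi$ and $\phi_+$ to vanish at a point of $X$. They are then bounded by $C$ on $X$, and their conjugates are bounded by $C$ on $Y$. Define
\[
G(x)=\phi_+(x)+\phi_+^*(f(x))-x\cdot f(x)\ge0 .
\]
On $\Gamma_+$ we have $x\cdot f(x)=\phi(x)+\phi^*(f(x))$. Therefore
\[
\int GI_0\le\Big(\int\phi_+I_0+\int\phi_+^*I_1\Big)-\Big(\int\phi I_0+\int\phi^*I_1\Big)+C\tau .
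\]
The first bracket equals $\int x\cdot f_+\,I_0$. The second is at least as large, because $x\cdot f_+\le\phi(x)+\phi^*(f_+)$. Thus $\int GI_0\le C\tau$, and $\int_XG\le C\Lambda\tau$.

\paragraph{The maps are close.}
By the definition of $G$,
\[
\phi_+(z)\ge\phi_+(x)+f(x)\cdot(z-x)-G(x)\qquad(x,z\in X).
\]
Take $z=x\pm he$, where $e$ is a coordinate vector. For almost every $x\in X_h$, the number $f_+(x)\cdot e$ lies between the backward and forward difference quotients of the convex function $\phi_+$. Hence
\[
|(f-f_+)(x)\cdot e|\le\frac{\phi_+(x+he)+\phi_+(x-he)-2\phi_+(x)}{h}+\frac{G(x)}h .
\]
On each chord of $X_h$ parallel to $e$, the integral of the first term telescopes and is at most $2Rh$. Since $|f-f_+|\le2R$ and $|X\setminus X_h|\le Ch$, we obtain
\[
\int_X|f-f_+|\le C\big(h+\Lambda\tau/h\big).
\]
Choosing $h=\Lambda\sqrt\beta$ gives
\[
\|f-f_+\|_{I_0}^2\le2R\Lambda\int_X|f-f_+|\le C\Lambda^2\sqrt\beta\le\eta^2,
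\]
provided that the constant $c$ in the definition of $\beta$ is small enough. \qed

\end{document}
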